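\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}

\title{The Worst-Case Cost of Objective-Only Global Optimization\\
over Probability Measures on Cameron--Martin Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many objective evaluations are needed, in the worst case, to
minimize a nonconvex functional of a probability measure on a Hilbert space to
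accuracy $\eta$. The objective is $\cW_1$-Lipschitz, and the laws are supported
on the Cameron--Martin ball of a covariance with eigenvalues of order
$j^{-2a}$, $a>1/2$. If the curvature along mixtures is bounded above, the cost
is $\exp(\Theta(NK))$, with particle number $N=\eta^{-1}\log^{-2a}(1/\eta)$.
The Galerkin dimension $K$ is $\eta^{-1/(2a)}$ if the curvature is bounded
below, and $\eta^{-1/a}$ otherwise. Without an upper curvature bound, the cost
is $\exp\exp(\Theta(K))$, even for weakly convex objectives. These lower bounds
hold for adaptive randomized methods with access to derivatives. We also find
the order of the logarithm of the cost for H\"older smoothness of every order
$k>1$ in the measure argument.

When the curvature is bounded above and a global minimizer lies in the ball,
the finite SCMO algorithm with matched covariance attains the optimal exponent
up to a polylogarithmic factor. For smooth objectives, the product $NK$ is
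caused by the positivity of the queried measures. If two-sided curvature bounds
extend to signed measures, then evaluating clouds with negative weights lowers
the cost to $\exp(\Theta(N\log(1/\eta)+\eta^{-1/a}))$.
\end{abstract}

\section{Introduction}

Multimodal motion plans, ensembles of phase fields, and mean-field models lead
to optimization problems whose unknown is a law on a function space. We consider
\begin{equation}
\label{eq:problem}
\cV_0:=\inf_{\mu\in\cP(E)}G(\mu),
\end{equation}
where $E$ is a compact subset of a separable Hilbert space $\cH$ and $G$ is a
nonconvex functional known only through its values. We ask how many values are
needed to find a law within $\eta$ of $\cV_0$.

For a function of H\"older smoothness $k$ on a Euclidean cube, the answer is the
number of balls of radius $\eta^{1/k}$ needed to cover the domain
\citep{ny,novak}. Applied to $\cP(E)$ with $E$ a Sobolev-type ball, this rule
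predicts a doubly exponential cost for every $k$. We show that the prediction is
right for Lipschitz objectives and wrong for every $k>1$.

Our starting point is the SCMO method of \citet{scmo}, which extends the
stochastic-control approach of \citet{qiu} to Hilbert spaces. SCMO evolves $N$
particles in a $K$-dimensional Galerkin space and estimates their feedback by
one-particle replacements in $R$ context clouds. Its quantitative analysis
assumes a classical solution of a Master equation, and the dependence of its
Monte Carlo constant on $N$ and $K$ is not quantified. This leaves open both the
cost of SCMO on nonconvex objectives and the best cost that any method can
achieve.

\paragraph{Our Contributions.}
We take $E$ to be a Cameron--Martin ball with spectrum of order $j^{-2a}$,
$a>1/2$, and $G$ to be $\cW_1$-Lipschitz. Table~\ref{tab:main} lists the results.
\textbf{(i) Matching bounds under curvature constraints:} an upper bound on the
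curvature along mixtures determines how many particles must be searched jointly.
A lower bound determines how finely each must be located. In particular, weak
convexity alone leaves the cost doubly exponential. We also solve the same
problem on the unit ball of $\mathbb R^d$.
\textbf{(ii) All smoothness orders:} for every $k>1$ the cost is singly
exponential, and we determine its exponent up to constants.
\textbf{(iii) Negative weights:} for objectives that extend smoothly to signed
measures, signed queries reduce the exponent by a power of $1/\eta$. We prove
matching bounds with and without such queries.
\textbf{(iv) Near-optimality of SCMO:} for objectives with bounded upper
curvature and a global minimizer in $\cP(E)$, the fully discrete method with
matched covariance has the optimal exponent up to a polylogarithmic factor. No
Master equation or convexity is needed.

\begin{table}[h]
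\centering\small
\caption{Worst-case number $T$ of evaluations. Here
$N=\eta^{-1}\log^{-2a}(1/\eta)$, and $N_k$ is defined in
Theorem~\ref{thm:holder}.}
\label{tab:main}
\begin{tabular}{lll}
\toprule
Regularity beyond Lipschitz & Queries & Cost\\
\midrule
none & laws & $\log\log T\asymp\eta^{-1/a}$\\
curvature bounded below & laws & $\log\log T\asymp\eta^{-1/(2a)}$\\
curvature bounded above & laws & $\log T\asymp N\eta^{-1/a}$\\
both curvature bounds & laws & $\log T\asymp N\eta^{-1/(2a)}$\\
H\"older order $k>1$ & laws & $\log T\asymp N_k\eta^{-1/(ak)}+\eta^{-1/a}$\\
both bounds, on signed measures & signed measures &
$\log T\asymp N\log(1/\eta)+\eta^{-1/a}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Closest precursors.}
\citet{scmo} and \citet{qiu} introduced the stochastic-control methods, and the
context-and-replacement principle used here is theirs. They prove no lower
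bounds on the number of evaluations.

\paragraph{Complexity of global optimization.}
The Euclidean theory, including lower bounds by hidden wells and the link
between optimization and uniform recovery, is classical \citep{ny,novak}.
\citet{krieg} compares randomized and deterministic methods on general convex
symmetric classes. Covering numbers of Wasserstein spaces are studied by
\citet{bgv} and \citet{kloeckner}, and the first row of Table~\ref{tab:main} is
essentially a consequence of such estimates. \citet{klm} prove exponential lower
bounds for learning differentiable maps on function spaces. Recent rates over
measures concern convex objectives \citep{chizat,tang,nylof}. We know of no
earlier matching bounds for the other rows.

\paragraph{Sparse and multilevel approximation.}
Our sparsification is a stratified form of Maurey's sampling argument
\citep{pisier}. Sparse search on a simplex also appears in \citet{klp}, and
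higher-order expansions in the particle number appear in \citet{cst}. The
failure of the covering rule is related to the absence of smooth bump functions
on $\ell_1$ \citep{dgz}. Our signed contexts adapt chaining for convex hulls
\citep{ckp} and multilevel Monte Carlo \citep{giles} to an unknown nonlinear
functional. Our local refinement follows the smoothing approach of \citet{fkm}.

\section{Problem formulation and context-based search}

\subsection{Base set, objective classes, and cost}

Let $Q$ be a covariance operator on $\cH$ with eigenpairs $(\lambda_j,e_j)$, and
write $\|x\|_Q=\|Q^{-1/2}x\|$.

\begin{ass}[Base set]
\label{ass:base}
One of the following holds.
\begin{itemize}
\item[(H)] $E=\{x:\|x\|_Q\le1\}$, where $1=\lambda_1\ge\lambda_2\ge\cdots$ and
$\lambda_j\asymp j^{-2a}$ for some $a>1/2$.
\item[(F)] $E$ is the unit ball of $\mathbb R^d$.
\end{itemize}
\end{ass}

The condition $a>1/2$ says that $Q$ is trace class. Let $X_r\subset E$ be a
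smallest set whose closed $r$-balls cover $E$, and put $\cN(r)=|X_r|$. For
$0<r\le1/2$ we have $\cN(r)\ge1/r$ and
\begin{equation}
\label{eq:entropy}
\log\cN(r)\asymp r^{-1/a}\ \text{ under (H)},
\qquad
\cN(r)\asymp r^{-d}\ \text{ under (F)}.
\end{equation}
The first estimate is the classical entropy of an ellipsoid \citep{mityagin}.
Constants $c,C$, and those implicit in $\asymp$, depend only on $E$ and, where
present, on $k$.

Write $\mu(f)=\int f\,d\mu$. For a signed measure $\xi$ of mass zero, set
$\|\xi\|_*=\sup\{\xi(f):\operatorname{Lip}f\le1\}$, so that
$\cW_1(\mu,\nu)=\|\mu-\nu\|_*$.

For $\ell,L\in(0,\infty]$, the class $\cG(\ell,L)$ consists of the functionals
on $\cP(E)$ that are $1$-Lipschitz for $\|\cdot\|_*$ and satisfy, for $0<t<1$,
\begin{equation}
\label{eq:curvature}
-\tfrac\ell2\,t(1-t)\|\mu-\nu\|_*^2
\le(1-t)G(\mu)+tG(\nu)-G\bigl((1-t)\mu+t\nu\bigr)
\le\tfrac L2\,t(1-t)\|\mu-\nu\|_*^2 .
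\end{equation}
An infinite constant removes the corresponding inequality. The left inequality
is weak convexity along mixtures, and the right one is semiconcavity. Both hold
when the second Lions derivative $\partial^2_{\mu\mu}G$ is bounded. Adding
$\mu(f)$ for a Lipschitz $f$, however nonconvex or nonsmooth, changes neither.
Suprema preserve the left inequality and infima preserve the right one.

For $k>1$ put $m=\lceil k\rceil-1$. The class $\cC^k$ consists of the
$1$-Lipschitz functionals whose restriction to each simplex $\cP(X)$, with
$X\subset E$ finite, is $m$ times continuously differentiable and satisfies
\[
\|D^jG(\mu)\|\le1\quad(1\le j\le m),
\qquad
\|D^mG(\mu)-D^mG(\nu)\|\le\|\mu-\nu\|_*^{k-m}.
\]
The operator norms are taken with respect to $\|\cdot\|_*$. For integer $k$,
these conditions follow from unit bounds on the Lions derivatives
$\partial_\mu^jG$, $1\le j\le k$.

An algorithm evaluates $G$ exactly at probability measures, chosen adaptively
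and possibly at random, and returns a law $\widehat\mu\in\cP(E)$. It
\emph{solves} a class $\cG$ to accuracy $\eta$ if
$\mathbb P(G(\widehat\mu)\le\cV_0+\eta)\ge3/4$ for every $G\in\cG$. We write
$T(\cG,\eta)$ for the smallest evaluation budget that allows this. All our
algorithms query finitely supported measures.

\subsection{Context search with one-particle replacement}
\label{sec:search}

For the class $\cG(\ell,L)$, define the resolution
\begin{equation}
\label{eq:rho}
\rho=\sqrt{\eta/\ell}\ \text{ if }\ell<\infty,
\qquad
\rho=\eta\ \text{ if }\ell=\infty .
\end{equation}
Put $X=X_\eta\cup X_\rho$ and $J=|X|$. The algorithm runs through a finite family
$\Omega\subset\cP(X_\rho)$ of contexts, specified in
Appendix~\ref{app:curvature}. If $\ell=\infty$, it returns the best context.

Otherwise it refines each context $\omega$ inside
$B_\omega=\{\mu\in\cP(X):\|\mu-\omega\|_*\le3\rho\}$. Fix $o\in X$ and use the
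masses at $x\ne o$ as Euclidean coordinates. Draw independent $\zeta_x$, uniform
on $[0,1/J]$, and form the law
$\zeta=\delta_o+\sum_{x\ne o}\zeta_x(\delta_x-\delta_o)$. Let $\zeta^{x,0}$ and
$\zeta^{x,1}$ be obtained by setting $\zeta_x=0$ and $\zeta_x=1/J$. The score
\begin{equation}
\label{eq:score}
g_x(\mu)=\frac{(1-\eta)J}{\eta}
\Bigl[G\bigl((1-\eta)\mu+\eta\zeta^{x,1}\bigr)
-G\bigl((1-\eta)\mu+\eta\zeta^{x,0}\bigr)\Bigr]
\end{equation}
measures the effect of moving one particle from $o$ to $x$. Starting at
$\omega$, perform $I=\lceil J/\eta^2\rceil$ updates
\begin{equation}
\label{eq:sgd}
\mu\leftarrow\operatorname{Proj}_{B_\omega}\bigl(\mu-(\eta/J)\,g(\mu)\bigr),
\end{equation}
with fresh randomness at each step. Return the best iterate over all contexts.

\subsection{Signed multilevel contexts}
\label{sec:signed}

Let $\mathcal A(E)$ be the convex set of finite signed measures $\mu$ on $E$
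with mass one and $\|\mu-\delta_0\|_*\le2$. It contains $\cP(E)$. Let $\cG^\pm$
consist of the $1$-Lipschitz functionals on $\mathcal A(E)$ that satisfy
\eqref{eq:curvature} there with $\ell=L=1$. Smooth interaction energies and the
squared Gaussian-kernel MMD belong to this class after scaling. We write $T^\pm$
for the cost of solving \eqref{eq:problem} when queries in $\mathcal A(E)$ are
allowed. The output must still be a probability measure.

Given $r_0>\eta$, put $r_j=2^{-j}r_0$, and let $j_*$ be the first index with
$r_{j_*}\le\eta$. Let $\pi_j$ map each point to a nearest point of $X_{r_j}$. For
$\mu\in\cP(X_{r_{j_*}})$, draw independent $Y_{ji}\sim\mu$ and set
\begin{equation}
\label{eq:multilevel}
\omega_\mu=\beta_\mu+\sum_{j=1}^{j_*}\frac1{n_j}\sum_{i=1}^{n_j}
\bigl(\delta_{\pi_j(Y_{ji})}-\delta_{\pi_{j-1}(Y_{ji})}\bigr),
\qquad
\widehat G(\mu)=\E\,G(\omega_\mu).
\end{equation}
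Here $\beta_\mu$ is the coarse law $(\pi_0)_\#\mu$ with rounded weights, and the
sample sizes $n_j$ decrease geometrically. The algorithm evaluates $G$ at every
possible value of $\omega_\mu$ and returns a minimizer of $\widehat G$.

\section{Complexity Analysis}

We first treat queries at probability measures, then signed queries, and finally
SCMO. The upper bounds are proved in Appendix~\ref{app:upper} and the lower
bounds in Appendix~\ref{app:lower}.

\subsection{Upper and lower curvature}

\begin{thm}[Cost under curvature bounds]
\label{thm:curvature}
Let Assumption~\ref{ass:base} hold, fix $\ell,L\in(0,\infty]$, and define $\rho$
by \eqref{eq:rho}. For all sufficiently small $\eta$, the cost
$T=T(\cG(\ell,L),\eta)$ satisfies
\[
\begin{array}{lll}
 & L<\infty & L=\infty\\[4pt]
\textup{(H)}\quad
&\displaystyle\log T\asymp\frac{L}{\eta\log^{2a}(1/\eta)}\;\rho^{-1/a},\qquad
&\log\log T\asymp\rho^{-1/a},\\[12pt]
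\textup{(F)}
&\log T\asymp(L/\eta)^{d/(d+2)}\log(1/\eta),\qquad
&\log T\asymp\rho^{-d}.
\end{array}
\]
The implicit constants do not depend on $\ell$ or $L$, although the threshold
for $\eta$ does. The search of Section~\ref{sec:search} attains the upper
bounds. The lower bounds remain valid if each query also returns all derivatives
of $G$ at the queried measure.
\end{thm}

Under (H), the factor $\rho^{-1/a}$ is the Galerkin dimension needed for
resolution $\rho$, and the other factor is a number of particles. Semiconcavity
makes it harmless to replace a diffuse law by a sample. Weak convexity does not,
so it allows a well to be hidden among doubly exponentially many diffuse laws.
The usual assumption of a Lipschitz Wasserstein gradient, in the $L^2$ sense,
also leaves the cost at least doubly exponential (Remark~\ref{rmk:lift}).

\subsection{Higher smoothness}

\begin{thm}[Cost for every H\"older order]
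\label{thm:holder}
Assume \textup{(H)} and fix $k>1$. Put
\[
s_k=\max\Bigl\{2,\frac k{k-1}\Bigr\},
\qquad
N_k=\bigl(\eta^{-1/k}\log^{-a}(1/\eta)\bigr)^{s_k}.
\]
For all sufficiently small $\eta$,
\[
\log T(\cC^k,\eta)\asymp N_k\,\eta^{-1/(ak)}+\eta^{-1/a}.
\]
The upper bound is attained with deterministic, nonadaptive queries.
\end{thm}

The second term is already required for linear objectives, for which
\eqref{eq:problem} is optimization over points. For $k\ge2a+1$, nonconvex
optimization over laws therefore has the same logarithmic cost as the linear
problem. The main step is Lemma~\ref{lem:propagation}: a smooth functional that
is small on all sparse measures is small everywhere, even though sparse measures
are far from $\eta^{1/k}$-dense in $\cP(E)$.

\subsection{The effect of negative weights}

\begin{thm}[Signed queries]
\label{thm:signed}
Assume \textup{(H)}, and put $N=\eta^{-1}\log^{-2a}(1/\eta)$. For all
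sufficiently small $\eta$,
\[
\log T(\cG^\pm,\eta)\asymp N\eta^{-1/(2a)},
\qquad
\log T^\pm(\cG^\pm,\eta)\asymp N\log(1/\eta)+\eta^{-1/a}.
\]
The method of Section~\ref{sec:signed} attains the second upper bound.
\end{thm}

Both costs refer to the same objectives and the same minimization problem. Since
$a>1/2$, the second exponent is smaller by a power of $1/\eta$. The reason is
that an objective can force a law to spread over $N$ regions and then reveal
nothing until most particles are finely positioned. A signed cloud can put a
large positive weight on one fine position and cancel its coarse effect with a
negative weight nearby. Only a few fine positions then need to be guessed
together.

\subsection{Near-optimality of finite-candidate SCMO}

We use the algorithm of \citet{scmo} with matched covariance, one rollout on
$[0,1]$, one candidate per context, and all particles initially at the origin.
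Let $\Pi_K$ project onto $\cH_K=\operatorname{span}\{e_1,\dots,e_K\}$, and put
$Q_K=\Pi_KQ\Pi_K$ and $\mathbf Q=I_N\otimes Q_K$. For
$\mathbf x\in(\cH_K)^N$, let $F(\mathbf x)=NG(N^{-1}\sum_i\delta_{x_i})$.

At each time $t=0,1/M,\dots,1-1/M$, with $\tau=1-t$, draw $R$ centered Gaussian
context increments of covariance $\tau\mathbf Q$. Replace the $i$-th component of
the $r$-th increment by an independent copy to obtain $\mathbf U^{i,r}$, and set
\begin{equation}
\label{eq:scmo}
\widehat b_i=\frac1\tau\,
\frac{\sum_{r=1}^R e^{-F(\mathbf x+\mathbf U^{i,r})/\varepsilon}\,U^{i,r}_i}
{\sum_{r=1}^R e^{-F(\mathbf x+\mathbf U^{i,r})/\varepsilon}},
\qquad
\mathbf x\leftarrow\mathbf x+\frac{\widehat b}M
+\frac{\mathbf Q^{1/2}\mathbf Z}{\sqrt M},
\end{equation}
where $\mathbf Z$ is a fresh standard Gaussian vector. A rollout uses $MNR$
evaluations.

\begin{thm}[SCMO has a nearly optimal exponent]
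\label{thm:scmo}
Assume \textup{(H)}. Consider the $1$-Lipschitz functionals on
$(\cP_2(\cH),\cW_1)$ that have a global minimizer in $\cP(E)$ and belong to one
of the following classes.
\begin{itemize}
\item[(a)] The right inequality of \eqref{eq:curvature} holds on $\cP_2(\cH)$
with $L=1$. In this case put $K_\eta=\eta^{-1/a}$.
\item[(b)] The second Lions derivatives are continuous and
$\|\partial_x\partial_\mu G\|_{\rm op}+\|\partial^2_{\mu\mu}G\|_{\rm op}\le1$.
In this case put $K_\eta=\eta^{-1/(2a)}$.
\end{itemize}
For sufficiently small $\eta$, there are parameters $N\asymp1/\eta$,
$K\asymp K_\eta$, $\varepsilon$, $M$ and $R$, independent of $G$, for which
\eqref{eq:scmo} solves the class to accuracy $\eta$, with output in
$\cP_2(\cH)$, and
\[
\log(MNR)\le C\eta^{-1}K_\eta\log(1/\eta).
\]
Every algorithm that solves the class using $T$ queries in $\cP_2(\cH)$, with or
without derivatives, has $\log T\ge c\,\eta^{-1}K_\eta\log^{-2a}(1/\eta)$.
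\end{thm}

The upper bound is proved in Appendix~\ref{app:scmo}.

\section{Conclusion}

On Cameron--Martin balls with polynomial spectrum, we found matching bounds on
the exponent of the cost of global optimization over probability measures. With
bounded upper curvature, this exponent is the product of a particle number and a
Galerkin dimension. SCMO nearly attains it, and for objectives with a smooth
extension, signed queries reduce it. These are worst-case counts of exact
evaluations for Lipschitz objectives, so they do not cover discontinuous
objectives or predict the cost of a particular instance.
Theorems~\ref{thm:holder} and~\ref{thm:signed} do not bound the arithmetic
needed to minimize the reconstructed objective.

\appendix

\section{Upper bounds}
\label{app:upper}

Throughout the appendices, $\eta$ is sufficiently small. For upper bounds it
suffices to reach accuracy $C\eta$, since replacing $\eta$ by $\eta/C$ preserves
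the stated orders. We repeatedly use the following consequence of
\eqref{eq:entropy} under (H). For each fixed $s>0$,
\begin{equation}
\label{eq:radius}
\text{there are }r_+,r_-\asymp\log^{-a}(1/\eta)\text{ such that }
\cN(r_+)\le\eta^{-s}\le\cN(8r_-).
\end{equation}

\subsection{Sparse measures and context families}

\begin{lem}[Centered perturbations]
\label{lem:step}
Let $G$ be Lipschitz on a convex set of measures and satisfy the right inequality
of \eqref{eq:curvature}. Let $\xi$ take finitely many values, with $\E\xi=0$, and
suppose that $\nu$ and $\nu+\xi$ lie in the set. Then
$\E G(\nu+\xi)\le G(\nu)+\frac L2\E\|\xi\|_*^2$.
\end{lem}

\begin{proof}
For a feasible direction $h$, the function
$t\mapsto G(\nu+th)-\frac L2t^2\|h\|_*^2$ is concave and Lipschitz on $[0,1]$.
Hence the one-sided derivative $G'(\nu;h)$ exists, and
\[
G(\nu+h)\le G(\nu)+G'(\nu;h)+\tfrac L2\|h\|_*^2 .
\]
Apply \eqref{eq:curvature} to $\nu+th_0$ and $\nu+th_1$, divide by $t$, and let
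$t\downarrow0$. This shows that $G'(\nu;\cdot)$ is concave. Thus
$\E G'(\nu;\xi)\le G'(\nu;0)=0$.
\end{proof}

Let $X\subset E$ be finite, and let $q\ge\cN(r)$ be an integer. Every
$\mu\in\cP(X)$ has a decomposition
\begin{equation}
\label{eq:split}
\mu=\sum_{j=1}^{q'}w_j\mu_j,\qquad q'\le2q,\quad 0<w_j\le1/q,\quad
\mu_j\in\cP(A_j),\quad A_j\subset X,\quad\operatorname{diam}A_j\le2r .
\end{equation}
To obtain it, partition $X$ into at most $q$ cells of diameter at most $2r$, and
split a cell of mass $w$ into $\lceil qw\rceil$ equal pieces.

Now replace each $\mu_j$, in turn, by a Dirac mass at an independent sample from
$\mu_j$. The $j$-th replacement is centered and has norm at most $2rw_j$. If
$L<\infty$, Lemma~\ref{lem:step} therefore gives a law $\mu'\in\cP(X)$ with at
most $2q$ atoms and
\begin{equation}
\label{eq:sparse}
G(\mu')\le G(\mu)+2Lr^2/q .
\end{equation}

\begin{lem}[Context families]
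\label{lem:contexts}
Let $0<\rho\le1/2$.
\begin{itemize}
\item[(a)] There is $\Omega\subset\cP(X_\rho)$ with
$|\Omega|\le\cN(\rho)^{6n}$ such that every law in $\cP(E)$ with at most $n$
atoms is within $3\rho$ of $\Omega$.
\item[(b)] There is $\Omega\subset\cP(X_\rho)$ with $|\Omega|\le4^{\cN(\rho)}$
such that every law in $\cP(E)$ is within $3\rho$ of $\Omega$.
\end{itemize}
\end{lem}

\begin{proof}
In both cases, first move the mass to $X_\rho$, at cost at most $\rho$.

For (a), round the $n$ weights to multiples of $1/n'$, where
$n'=\lceil2n/\rho\rceil$. This moves mass at most $n/n'$ by distance at most $2$.
The number of outcomes is at most
\[
\cN(\rho)^n\binom{n'+n}{n}\le\bigl(4e\,\cN(\rho)/\rho\bigr)^n\le\cN(\rho)^{6n}.
\]

For (b), join two points of $X_\rho$ if their distance is at most $2\rho$. This
graph is connected because $E$ is connected. Process a spanning tree from the
leaves to the root. At each non-root vertex, round the mass down to a multiple of
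$1/\cN(\rho)$ and pass the remainder to the parent. The total cost is at most
$2\rho$, and there are at most $\binom{2\cN(\rho)-1}{\cN(\rho)}$ outcomes.
\end{proof}

\subsection{Upper bounds in Theorem~\ref{thm:curvature}}
\label{app:curvature}

If $L=\infty$, take $\Omega$ from Lemma~\ref{lem:contexts}(b). If $L<\infty$, take
$r=r_+$ with $s=1/2$ under (H), and $r=(\eta/L)^{1/(d+2)}$ under (F). Then put
$q=\max\{\cN(r),\lceil Lr^2/\eta\rceil\}$ and take $\Omega$ from
Lemma~\ref{lem:contexts}(a) with $n=2q$.

Move a minimizer to $X$ and, if $L<\infty$, apply \eqref{eq:sparse}. This gives
$\omega\in\Omega$ and $\mu^\circ\in B_\omega$ with $G(\mu^\circ)\le\cV_0+3\eta$.
If $\ell=\infty$, then $G(\omega)\le\cV_0+6\eta$, as required.

Suppose $\ell<\infty$, and put $\widetilde G(\mu)=\E G((1-\eta)\mu+\eta\zeta)$.
Then $|\widetilde G-G|\le2\eta$, and $\widetilde G$ satisfies the left inequality
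of \eqref{eq:curvature}. In coordinates, $\widetilde G(\mu)$ is the average of $G$
over a cube with corner $(1-\eta)\mu$ and side $\eta/J$. It is therefore
continuously differentiable, with $\nabla\widetilde G(\mu)=\E g(\mu)$. Since
$B_\omega$ has diameter at most $6\rho$ and $\ell\rho^2=\eta$,
\[
\widetilde G(\mu)-\widetilde G(\mu^\circ)
\le\langle\nabla\widetilde G(\mu),\mu-\mu^\circ\rangle+18\eta,
\qquad\mu\in B_\omega .
\]
The Lipschitz condition gives $|g_x|\le2$. With $\gamma=\eta/J$, the iterates of
\eqref{eq:sgd} thus satisfy
\[
|\mu_{t+1}-\mu^\circ|^2
\le|\mu_t-\mu^\circ|^2-2\gamma\langle g(\mu_t),\mu_t-\mu^\circ\rangle+4J\gamma^2 .
\]
Take expectations, sum over $t$, and use $|\mu_0-\mu^\circ|^2\le2$. We obtain
\[
\frac1I\sum_{t<I}\E\langle\nabla\widetilde G(\mu_t),\mu_t-\mu^\circ\rangle
\le\frac1{\gamma I}+2J\gamma\le3\eta .
\]
Hence $\E\min_tG(\mu_t)\le\cV_0+28\eta$. By Markov's inequality, the error is at
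most $112\eta$ with probability at least $3/4$.

Each context uses at most $2JI$ evaluations, so
$\log T\le\log|\Omega|+C\log\cN(\eta)$. Lemma~\ref{lem:contexts} and
\eqref{eq:entropy} give the four stated bounds. Under (H) with $L<\infty$, the
last term is absorbed because $1/a<1+1/(2a)$. \qed

\subsection{Upper bound in Theorem~\ref{thm:holder}}

\begin{lem}[Smallness propagates from sparse measures]
\label{lem:propagation}
Let $\Phi$ be a difference of two members of $\cC^k$, let $X\subset E$ be finite,
and let $q\ge\cN(r)$ be an integer. Let $\Gamma_n$ be the supremum of $|\Phi|$
over laws in $\cP(X)$ with at most $n$ atoms. Then
\[
\sup_{\cP(X)}|\Phi|\le
\begin{cases}
\Gamma_{2q}+Cr^kq^{1-k},&1<k\le2,\\
2\Gamma_{Cq^2}+(r/q)^k,&k>2.
\end{cases}
\]
\end{lem}

\begin{proof}
Fix $\mu\in\cP(X)$ and its decomposition \eqref{eq:split}. If $k\le2$, Taylor's
formula gives $|\E\Phi(\nu+\xi)-\Phi(\nu)|\le2\E\|\xi\|_*^k$ for centered $\xi$.
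Replacing each $\mu_j$ by one sample changes the expectation by at most
$2\sum_j(2rw_j)^k\le Cr^kq^{1-k}$. This proves the first case.

Let $k>2$. Consider the compact convex set
\[
\mathcal K=\Bigl\{\sum_jw_j\nu_j:\ \nu_j\in\cP(A_j)\Bigr\},
\]
which contains $\mu$, and put $\Gamma=\max_{\mathcal K}|\Phi|$. We first bound
second derivatives in terms of $\Gamma$, and then bound $\Gamma$ in terms of
second derivatives.

For $\nu=\sum_jw_j\nu_j\in\mathcal K$ and $\sigma\in\cP(A_j)$, set
$f(t)=\Phi(\nu+tw_j(\sigma-\nu_j))$. On $[0,1]$ we have $|f|\le\Gamma$, and $f$
differs from its degree-$m$ Taylor polynomial at $0$ by at most $2(2r/q)^k$. All
norms on polynomials of degree at most $m$ are equivalent, and $m\ge2$. Hence
$|f''(0)|\le C(\Gamma+(r/q)^k)$.

Every quadratic form $B$ satisfies $B(u-v)=2B(u)+2B(v)-4B((u+v)/2)$. Take
$B=D^2\Phi(\nu)$, $u=w_j(\sigma-\nu_j)$ and $v=w_j(\sigma'-\nu_j)$. All three
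terms on the right have the form just estimated. Thus, for a constant $C_0$
depending only on $k$,
\begin{equation}
\label{eq:hessian}
\bigl|D^2\Phi(\nu)[w_j(\sigma-\sigma'),w_j(\sigma-\sigma')]\bigr|
\le C_0\bigl(\Gamma+(r/q)^k\bigr),
\qquad\nu\in\mathcal K,\quad\sigma,\sigma'\in\cP(A_j).
\end{equation}

Choose $\nu\in\mathcal K$ with $|\Phi(\nu)|=\Gamma$, and put
$n_0=\lceil2C_0q\rceil$. Replace each $\nu_j$ by the empirical measure of $n_0$
independent samples, one sample at a time. Each step adds a centered increment
$(w_j/n_0)(\delta_Y-\nu_j)$ and stays in $\mathcal K$. By \eqref{eq:hessian}, it
changes the expectation of $\Phi$ by at most $C_0(\Gamma+(r/q)^k)/(2n_0^2)$.
There are at most $2qn_0$ steps, and the final law has at most $2qn_0$ atoms.
Therefore
\[
\Gamma\le\Gamma_{2qn_0}+\tfrac12\bigl(\Gamma+(r/q)^k\bigr),
\]
which proves the second case.
\end{proof}

Put $\rho=\eta^{1/k}$, $X=X_\eta\cup X_\rho$, and $r=r_+$ with $s=1/(2k)$. Let
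$q=\lceil(r/\rho)^{k/(k-1)}\rceil$ if $k\le2$, and $q=\lceil r/\rho\rceil$ if
$k>2$. Then $q\ge\cN(r)$, the additive errors in Lemma~\ref{lem:propagation} are
at most $C\eta$, and its atom count $n$ satisfies $n\asymp N_k$. Take $\Omega$
from Lemma~\ref{lem:contexts}(a) with this $n$, and query $G$ at
\begin{equation}
\label{eq:jets}
(1-t)\omega+\frac tm\sum_{i=1}^m\delta_{x_i},
\qquad\omega\in\Omega,\quad x_1,\dots,x_m\in X,
\end{equation}
where $t\in(0,1)$ is chosen below. Let $G'\in\cC^k$ be any functional consistent
with the answers, and put $\Phi=G-G'$.

Let $P$ be the degree-$m$ Taylor polynomial of $\Phi$ at $\omega$. Then
$|\Phi(\mu)-P(\mu)|\le2\|\mu-\omega\|_*^k$, so $|P|\le2(2t)^k$ at the points
\eqref{eq:jets}. The points $m^{-1}\sum_i\delta_{x_i}$ form the Lagrange
interpolation lattice of degree $m$ in $\cP(X)$. Consequently, the coefficients
of $\sigma\mapsto P((1-t)\omega+t\sigma)$ are at most $C_Xt^k$, where $C_X$
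depends only on $X$ and $k$.

A law $\mu\in\cP(X)$ corresponds to $\sigma=\omega+(\mu-\omega)/t$, whose
coordinates have modulus at most $2/t$. Hence $|P|\le C_X't^{k-m}$ on $\cP(X)$.
Since $k>m$, we can fix $t$, independently of $G$, so that this is at most $\eta$.

It follows that $\Gamma_n\le\eta+2(3\rho)^k\le C\eta$.
Lemma~\ref{lem:propagation} now gives $|G-G'|\le C\eta$ on $\cP(X)$, so a
minimizer of $G'$ over $\cP(X)$ has error at most $C\eta$. Finally,
\[
\log T\le6n\log\cN(\rho)+m\log|X|\le C\bigl(N_k\eta^{-1/(ak)}+\eta^{-1/a}\bigr).
\]
\qed

\subsection{Upper bounds in Theorem~\ref{thm:signed}}

The bound on $T$ follows from Theorem~\ref{thm:curvature}. For $T^\pm$, take
$r_0=r_+$ with $s=1/2$. Define $\beta_\mu$ by rounding the weights of
$(\pi_0)_\#\mu$ to multiples of $1/\lceil2\cN(r_0)/\eta\rceil$. The rounding costs
at most $\eta$, and $\beta_\mu$ has at most $\exp(C\eta^{-1/2}\log(1/\eta))$
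possible values. Since $a>1/2$, we can fix $\gamma\in(1/a,2)$. Set
\[
n_j=\bigl\lceil\eta^{-1}r_0^2\,2^{-\gamma j}\bigr\rceil .
\]

The expectation of $\omega_\mu$ in \eqref{eq:multilevel} telescopes to
$\beta_\mu+\mu-(\pi_0)_\#\mu$, which is within $\eta$ of $\mu$. Each difference of
Dirac masses at level $j$ has norm at most $3r_j$. Pass from $\E\omega_\mu$ to
$\omega_\mu$ by replacing the mean of one summand at a time by its random value.
Every intermediate measure lies within $1+3r_0\le2$ of $\delta_0$, and hence in
$\mathcal A(E)$. Each increment at level $j$ is centered and has norm at most
$6r_j/n_j$. Applying Lemma~\ref{lem:step} to $G$ and to $-G$ gives
\[
|\widehat G(\mu)-G(\mu)|\le\eta+18\sum_j\frac{r_j^2}{n_j}
\le\eta+18\eta\sum_j2^{-(2-\gamma)j}\le C\eta .
\]
Minimizing $\widehat G$ to accuracy $\eta$ therefore solves the problem to
accuracy $C\eta$.

A summand at level $j$ is specified by two net points. The logarithm of the number
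of possible contexts, over all $\mu$, is thus at most
\[
C\eta^{-1/2}\log\frac1\eta+C\sum_{j\le j_*}n_jr_j^{-1/a}
\le C\eta^{-1}r_0^{2-1/a}\sum_{j\ge0}2^{-(\gamma-1/a)j}+C\eta^{-1/a}.
\]
This is at most $C(N\log(1/\eta)+\eta^{-1/a})$. \qed

\section{Lower bounds}
\label{app:lower}

\subsection{Hidden wells}

Fix a smooth, concave, nondecreasing function $\phi$ with $\phi(0)=-1$ and
$\phi=0$ on $[1/256,\infty)$. Our hard instances have the form
\[
G_Z=2\eta\,\phi(U_Z),\qquad Z\in\cZ,
\]
where $U_Z\ge0$ is smooth and vanishes at some $\mu_Z\in\cP(E)$. We call
$\{U_Z<1/256\}$ the \emph{well} of $Z$.

\begin{lem}[Disjoint wells]
\label{lem:wells}
Suppose that no allowed query or output lies in two wells. Then an algorithm
that solves $\{G_Z\}$ to accuracy $\eta$ needs $T\ge\frac34|\cZ|-1$ queries, even
with derivatives.
\end{lem}

\begin{proof}
Outside its well, $G_Z$ vanishes with all its derivatives. Fix the randomness of
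the algorithm and answer zero to every query. The queries and the output meet at
most $T+1$ wells. For every other $Z$, the run on $G_Z$ is identical and has error
$2\eta$. Averaging over the randomness and over $Z$ gives $(T+1)/|\cZ|\ge3/4$.
\end{proof}

We index the wells by a code. For $p\ge2$, there is
$\cZ\subset\{1,\dots,p\}^n$ whose words differ pairwise in at least $n/4$
positions, with
\begin{equation}
\label{eq:code}
\log|\cZ|\ge\tfrac16\,n\log p .
\end{equation}
This is the Gilbert--Varshamov bound. It follows by greedy selection, because a
Hamming ball of radius $n/4$ contains at most $(p-1)^{n/4}e^{0.563n}$ words.

\subsection{A two-scale construction}

Let $0<\varrho<r\le1/2$ and $1\le n\le\cN(8r)$. For each $t>0$, the set $E$
contains at least $\cN(t)$ points at mutual distance greater than $t$. We can
therefore choose $y_1,\dots,y_n\in\frac12E$ at mutual distance greater than $4r$.

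There are also points $v_1,\dots,v_p\in\frac12E$ of norm at most $r$ and at mutual
distance greater than $2\varrho$, with
\begin{equation}
\label{eq:alphabet}
p\ge\max\{2,\ \cN(8\varrho)/\cN(4r)\}.
\end{equation}
For the first bound, use $\pm rx_0$ with $x_0\in E$ a unit vector. For the second,
take $\cN(8\varrho)$ points of $E$ at mutual distance greater than $8\varrho$. Some
ball of radius $4r$, centered at $y\in E$, contains a fraction at least
$1/\cN(4r)$ of them. Apply $x\mapsto(x-y)/4$ to those points, and use the
symmetry and convexity of $E$.

Fix a smooth radial cutoff $\chi:\cH\to[0,1]$ that equals $1$ for $\|x\|\le1$ and
$0$ for $\|x\|\ge2$. For $Z\in\cZ$, put $z_i=y_i+v_{Z_i}\in E$ and
\[
\mu_Z=\frac1n\sum_{i=1}^n\delta_{z_i},\qquad
\theta_i(x)=\chi\Bigl(\frac{x-y_i}r\Bigr),\qquad
f_Z(x)=1-\sum_{i=1}^n\chi\Bigl(\frac{2(x-z_i)}\varrho\Bigr).
\]
The functions $\theta_i$ have disjoint supports, as do the bumps in $f_Z$. Hence
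$0\le f_Z\le1$, and every sum $\sum_i\pm\theta_i$ is $C/r$-Lipschitz. For $\xi$ of
mass zero,
\begin{equation}
\label{eq:features}
\sum_i|\xi(\theta_i)|\le\frac Cr\|\xi\|_*,
\qquad
|\xi(f_Z)|\le\frac C\varrho\|\xi\|_* .
\end{equation}
With $\psi(u)=\sqrt{1+(1-u)^2}-1$, define two penalties:
\begin{align}
U_Z(\mu)&=\frac1n\sum_{i=1}^n\psi\bigl(n\mu(\theta_i)\bigr)+\mu(f_Z),
\tag{A}\\
U_Z(\mu)&=\frac1n\sum_{i=1}^n\bigl(1-n\mu(\theta_i)\bigr)^2+\mu(f_Z)^2 .
\tag{B}
\end{align}
Both are nonnegative on $\cP_2(\cH)$ and vanish at $\mu_Z$. The first term spreads
the mass over the $n$ regions, and the second asks for the hidden point in each.

\begin{lem}[Separation]
\label{lem:separation}
For either penalty, no probability measure on $\cH$ lies in two wells.
\end{lem}

\begin{proof}
Suppose that $\mu$ lies in the wells of $Z\ne Z'$, and let $S$ be the set of
positions where these words differ. For $i\in S$, the bumps at $z_i$ and $z_i'$
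have disjoint supports, and no other bump meets the support of $\theta_i$. Hence
$\sum_{i\in S}\theta_i\le f_Z+f_{Z'}$. Because $\mu$ is nonnegative,
\[
\sum_{i\in S}\mu(\theta_i)\le\mu(f_Z)+\mu(f_{Z'})<\tfrac18 .
\]
Since $|S|\ge n/4$, the average of $n\mu(\theta_i)$ over $S$ is below $1/2$. The
function $\psi$ is convex, decreases on $(-\infty,1]$, and is at most $(1-u)^2$.
Jensen's inequality gives $U_Z(\mu)\ge\frac14\psi(1/2)>1/256$, a contradiction.
\end{proof}

\begin{lem}[Regularity]
\label{lem:regularity}
\leavevmode
\begin{itemize}
\item[(a)] With penalty \textup{(A)}, $G_Z$ is $C\eta/\varrho$-Lipschitz on
$\cP_2(\cH)$ and satisfies \eqref{eq:curvature} with $\ell=C\eta/\varrho^2$ and
$L=C\eta n/r^2$. For $1<k<2$, its derivative is $(k-1)$-H\"older with constant
$C\eta(\varrho^{-k}+n^{k-1}r^{-k})$.
\item[(b)] With penalty \textup{(B)} and $n\le(r/\varrho)^2$, we have
$\|D^jG_Z\|\le C_j\eta\varrho^{-j}$ for all $j\ge1$, at all signed measures of mass
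one. Moreover, $\partial_x\partial_\mu G_Z$ and $\partial^2_{\mu\mu}G_Z$ have norm
at most $C\eta\varrho^{-2}$.
\end{itemize}
\end{lem}

\begin{proof}
(a) We have $|\psi'|\le1$ and $0\le\psi''\le1$. By \eqref{eq:features}, $U_Z$ is
convex, $\|DU_Z\|\le C/\varrho$, and $\|D^2U_Z\|\le Cn/r^2$. In the identity
\[
D^2G_Z[\xi,\xi]=2\eta\,\phi''(U_Z)\,(DU_Z[\xi])^2+2\eta\,\phi'(U_Z)\,D^2U_Z[\xi,\xi],
\]
the first term is nonpositive and the second is nonnegative. This gives the
Lipschitz and curvature bounds.

A map bounded by $b_0$ with Lipschitz constant $b_1$ is $(k-1)$-H\"older with
constant $2b_0^{2-k}b_1^{k-1}$. For $\phi'(U_Z)$ this constant is
$C\varrho^{1-k}$. The nonconstant part of $DU_Z$ has $b_0=C/r$ and $b_1=Cn/r^2$,
which gives $Cn^{k-1}r^{-k}$. The formula $DG_Z=2\eta\,\phi'(U_Z)DU_Z$ completes
the proof of (a).

(b) The penalty is a nonnegative quadratic polynomial on the whole affine space,
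and $\|D^2U_Z\|\le C\varrho^{-2}$ by \eqref{eq:features}. It follows that
$\|DU_Z\|\le C\varrho^{-1}\sqrt{U_Z}$. Since the derivatives of $\phi(U_Z)$ vanish
outside the well, the chain rule gives the first claim.

In the well, $|1-n\mu(\theta_i)|\le\sqrt n$ and $|\mu(f_Z)|\le1$. The first
variation of $U_Z$ is
\[
2\sum_i\bigl(n\mu(\theta_i)-1\bigr)\theta_i+2\mu(f_Z)f_Z .
\]
Its spatial gradient is at most $C(\sqrt n/r+1/\varrho)\le C/\varrho$, and its
spatial Hessian is at most $C(\sqrt n/r^2+\varrho^{-2})\le C\varrho^{-2}$. Also
$\|\partial^2_{\mu\mu}U_Z\|_{\rm op}\le C(n/r^2+\varrho^{-2})$. The chain rule gives
the second claim.
\end{proof}

By Lemmas~\ref{lem:wells} and~\ref{lem:separation} and by \eqref{eq:code}, any
class containing these instances has
\begin{equation}
\label{eq:lower}
\log(T+1)\ge\tfrac16\,n\log p-1
\end{equation}
when the queries are probability measures.

\subsection{Linear objectives}

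One exact evaluation at a mixture can locate a single hidden bump in a linear
objective. We therefore mask the bump with Gaussian noise, as in the
adaptive-sensing argument of \citet{acd}.

\begin{lem}[Cost of the linear problem]
\label{lem:linear}
Under \textup{(H)}, solving all objectives $\mu\mapsto\mu(f)$ with
$\operatorname{Lip}f\le1$ requires $\log T\ge c\eta^{-1/a}$, even with signed
queries.
\end{lem}

\begin{proof}
Put $h=16\eta$ and $J=\cN(2h)$, and choose $x_1,\dots,x_J\in E$ at mutual distance
greater than $2h$. Define $u_j(\mu)=\int(1-\|x-x_j\|/h)_+\,d\mu$ and
$G_\alpha(\mu)=\frac h2\langle\alpha,u(\mu)\rangle$. This objective is admissible
when $\|\alpha\|_\infty\le2$.

Let $g$ be standard Gaussian in $\mathbb R^J$, and let
$\sigma^{-2}=128\log(20J)$. Write $\mathbb P_0$ for the law of the algorithm's run
when $\alpha=\sigma g$, and $\mathbb P_z$ for its law when $1$ is subtracted from
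the $z$-th coordinate of $\alpha$. With probability at least $0.9$, we have
$\|\sigma g\|_\infty\le1/8$. On this event, an output with
$u_z(\widehat\mu)\le1/2$ has error at least $h/8>\eta$ for the $z$-th problem.
Hence $\mathbb P_z(u_z(\widehat\mu)>1/2)\ge0.675$.

The events $\{u_z(\widehat\mu)>1/2\}$ are disjoint, because $\widehat\mu$ is a
probability measure. The average over $z$ of
$\operatorname{TV}(\mathbb P_0,\mathbb P_z)$ is therefore at least
$0.675-1/J\ge1/2$.

Each query is a linear measurement of $\alpha$. By Gram--Schmidt, we may assume
that the measurement vectors $w_t$ are orthonormal. The chain rule for relative
entropy gives
\[
\operatorname{KL}(\mathbb P_0\|\mathbb P_z)=\frac1{2\sigma^2}\,\E_0\sum_tw_{t,z}^2 ,
\]
and these quantities sum to at most $T/(2\sigma^2)$. Pinsker's inequality yields
$1/2\le\sqrt{T/(4\sigma^2J)}$. Thus $T\ge\sigma^2J$, and \eqref{eq:entropy}
finishes the proof.
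\end{proof}

\subsection{Choice of parameters}

\paragraph{Theorem~\ref{thm:curvature}.}
Use penalty (A) with $\varrho=C\rho$. For $C$ large,
Lemma~\ref{lem:regularity}(a) gives the required Lipschitz and lower curvature
bounds. If $L=\infty$, take $r=2\varrho$ and $n=\cN(8r)$, and use $p\ge2$ in
\eqref{eq:lower}.

If $L<\infty$, take $n=\lfloor cLr^2/\eta\rfloor$ with $c$ small, which gives the
upper curvature bound. Under (H), choose $r=r_-$ with $s=2$. Then $n\le\cN(8r)$,
and \eqref{eq:alphabet} gives
\[
\log p\ge c\rho^{-1/a}-C\log(1/\eta)\asymp\rho^{-1/a}.
\]
Under (F), choose $r=(\eta/L)^{1/(d+2)}$. Then
$n=\lfloor cr^{-d}\rfloor\le\cN(8r)$ and
$\log p\ge d\log(r/\varrho)-C\asymp\log(1/\eta)$. In each case,
\eqref{eq:lower} gives the stated bound.

\paragraph{Theorem~\ref{thm:holder}.}
Take $\varrho=C\eta^{1/k}$, $r=r_-$ with $s=s_k/k$, and
$n=\lfloor(r/\varrho)^{s_k}\rfloor\asymp N_k$. For $k<2$, use penalty (A) and note
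that $n^{k-1}r^{-k}\le\varrho^{-k}$. For $k\ge2$, use penalty (B). Interpolating the
bounds on $D^mG_Z$ and $D^{m+1}G_Z$ then bounds the H\"older constant by
$C\eta\varrho^{-k}$. In both cases $G_Z\in\cC^k$, provided that the constant in
$\varrho$ is large. Since $\log p\ge c\eta^{-1/(ak)}$, \eqref{eq:lower} gives the
first term. Lemma~\ref{lem:linear} gives the second.

\paragraph{Theorem~\ref{thm:signed}.}
The instances just constructed for $k=2$ belong to $\cG^\pm$ by
Lemma~\ref{lem:regularity}(b). This proves the lower bound on $T$.

For signed queries Lemma~\ref{lem:separation} does not apply, so we use a single
scale. Let $r=r_-$ with $s=2$, and $n=\lfloor cr^2/\eta\rfloor\asymp N$. Choose
$n^2$ points $y_{ij}\in E$, $1\le i,j\le n$, at mutual distance greater than $4r$.
Define $u(\mu)\in\mathbb R^{n\times n}$ by
$u_{ij}(\mu)=\int\chi((x-y_{ij})/r)\,d\mu$. For $Z$ in the code \eqref{eq:code}
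with $p=n$, put
\[
\mu_Z=\frac1n\sum_i\delta_{y_{iZ_i}},
\qquad
U_Z(\mu)=n\,|u(\mu)-u(\mu_Z)|^2 .
\]
Distinct centers $u(\mu_Z)$ are at Euclidean distance at least $1/\sqrt{2n}$,
while the wells have radius $1/(16\sqrt n)$. The wells are therefore disjoint
among all signed measures.

The penalty is a nonnegative quadratic with $\|D^2U_Z\|\le Cn/r^2$. As in
Lemma~\ref{lem:regularity}(b), this gives $G_Z\in\cG^\pm$ for small $c$.
Lemma~\ref{lem:wells} yields $\log T^\pm\ge cn\log n\asymp N\log(1/\eta)$, and
Lemma~\ref{lem:linear} gives the remaining term.

\paragraph{Theorem~\ref{thm:scmo}.}
For class (a), use the instances of Theorem~\ref{thm:curvature} with
$\ell=\infty$ and $L=1$. For class (b), use those of Theorem~\ref{thm:holder}
with $k=2$. They attain their global minimum at $\mu_Z\in\cP(E)$, and
Lemmas~\ref{lem:separation} and~\ref{lem:regularity} hold on all of
$\cP_2(\cH)$. \qed

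\begin{rmk}[A Lipschitz Wasserstein gradient is not enough]
\label{rmk:lift}
Under \textup{(H)}, functionals whose lift to $L^2$ has a $4$-Lipschitz gradient
require $\log\log T\ge c\eta^{-1/(2a)}$. To see this, take $\varrho=C\sqrt\eta$,
$r=2\varrho$ and $n=\cN(8r)$. Testing against $f_Z$ shows that distinct laws
$\mu_Z$ are at $\cW_2$-distance at least $c\varrho$. For a square-integrable
$\cH$-valued $Y$ on an atomless probability space, follow \citet{ll} and set
\[
f(Y)=\min\{0,\cW_2^2(\operatorname{Law}Y,\mu_Z)-2\eta\},
\qquad
g(Y)=\sup_{Y'}\{f(Y')-2\|Y-Y'\|_{L^2}^2\}.
\]
Since $f-\|\cdot\|^2$ is concave, $g-2\|\cdot\|^2$ is concave. Also
$g+2\|\cdot\|^2$ is convex, so $g$ has a $4$-Lipschitz gradient. The function $g$
depends only on the law, satisfies $f\le g\le0$, and equals $-2\eta$ at $\mu_Z$.
For large $C$ the sets $\{g<0\}$ are disjoint for distinct $Z$, and the proof of
Lemma~\ref{lem:wells} applies.
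\end{rmk}

\section{Analysis of the finite SCMO implementation}
\label{app:scmo}

We prove the upper bound in Theorem~\ref{thm:scmo}. Adding a constant to $G$ does
not change \eqref{eq:scmo}, so we assume $\cV_0=0$. Then $F\ge0$, and $F$ is
$1$-Lipschitz in each particle. Set
\[
N=\lceil1/\eta\rceil,\qquad K=\lceil K_\eta\rceil,\qquad
\varepsilon=\frac\eta{K\log(1/\eta)},\qquad
M=\lceil100N/\varepsilon^2\rceil .
\]
Let $\mathbf W$ be a $\mathbf Q$-Wiener process, and define
\[
u(t,\mathbf x)=\E e^{-F(\mathbf x+\mathbf W_{1-t})/\varepsilon},\qquad
b=\mathbf Q\nabla\log u,\qquad u_0=u(0,0),\qquad v=-\varepsilon\log u_0 .
\]

\paragraph{Step 1: the particle value.}
Let $\mu^\star\in\cP(E)$ be a global minimizer, and put
$\nu=(\Pi_K)_\#\mu^\star$. On $E$ we have $\|x-\Pi_Kx\|^2\le\lambda_{K+1}$. In
class (a), this gives $G(\nu)\le\sqrt{\lambda_{K+1}}\le C\eta$.

In class (b), take $Y\sim\mu^\star$. The function
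$t\mapsto G(\operatorname{Law}(Y+t(\Pi_KY-Y)))$ has a minimum over $\mathbb R$ at
$0$, and its second derivative is at most $\lambda_{K+1}$. Hence
$G(\nu)\le\lambda_{K+1}/2\le C\eta$ in this case too.

Both classes are semiconcave with $L=1$. Approximate $\nu$ within $\eta$ by a
finitely supported law on $E\cap\cH_K$. Replace this law by $N$ independent
samples, one at a time, using Lemma~\ref{lem:step}. We obtain
$\mathbf z\in(E\cap\cH_K)^N$ with $F(\mathbf z)/N\le C\eta+2/N\le C\eta$.

Apply the Gibbs variational inequality with the Gaussian law of mean $\mathbf z$
and covariance $\eta^2\mathbf Q$, as in \citet{scmo}. This gives
\begin{equation}
\label{eq:value}
v\le F(\mathbf z)+N\eta\sqrt{\operatorname{Tr}Q}
+\varepsilon N\bigl(\tfrac12+K\log(1/\eta)\bigr)\le CN\eta .
\end{equation}
In particular, $\log(1/u_0)\le CNK\log(1/\eta)$.

\paragraph{Step 2: the optimal process.}
Reweight the law of $\mathbf W$ by $e^{-F(\mathbf W_1)/\varepsilon}/u_0$. The
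resulting process $\mathbf X$ is the F\"ollmer process, with drift
\[
b_t=b(t,\mathbf X_t)=-\varepsilon^{-1}\mathbf Q\,
\E[\nabla F(\mathbf X_1)\mid\mathcal F_t];
\]
see \citet{lehec}. Thus $b_t$ is a martingale, and each of its $N$ components has
$Q$-norm at most $1/\varepsilon$. Moreover, $\E F(\mathbf X_1)\le v$, and the
inverse density process $u_0/u(t,\mathbf X_t)$ is a martingale of mean one.
Markov's inequality and the maximal inequality give
\begin{equation}
\label{eq:good}
\mathbb P\bigl(F(\mathbf X_1)>20v\bigr)\le\tfrac1{20},
\qquad
\mathbb P\bigl(\inf\nolimits_{t<1}u(t,\mathbf X_t)<u_0/20\bigr)\le\tfrac1{20}.
\end{equation}

\paragraph{Step 3: time discretization.}
Let $\overline{\mathbf X}$ be the Euler chain with the exact feedback $b$ on the
grid $t_j=j/M$. We use Girsanov's theorem and the orthogonality of martingale
increments. The relative entropy of $(\mathbf X_{t_j})_j$ with respect to
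$\overline{\mathbf X}$ is at most
\[
\frac12\sum_j\int_{t_j}^{t_{j+1}}\E\|b_t-b_{t_j}\|_{\mathbf Q}^2\,dt
\le\frac1{2M}\sup_{t<1}\E\|b_t\|_{\mathbf Q}^2
\le\frac N{2M\varepsilon^2}\le\frac1{200}.
\]
By Pinsker's inequality, the two chains can be coupled to agree with probability
at least $19/20$.

\paragraph{Step 4: finitely many contexts.}
Fix a grid time and a state at which $u=u(t,\mathbf x)\ge u_0/20$, and fix a
particle $i$. Put
\[
w_r=e^{-F(\mathbf x+\mathbf U^{i,r})/\varepsilon}\in(0,1],
\qquad
g_r=(\tau Q_K)^{-1/2}U_i^{i,r}.
\]
The pairs $(w_r,g_r)$ are independent and identically distributed, $\E w_r=u$,
and $g_r$ is standard Gaussian. Let $\beta_i=\sqrt\tau\,Q_K^{-1/2}b_i$, and define
$\widehat\beta_i$ from $\widehat b_i$ in the same way. Then
$|\beta_i|\le1/\varepsilon$ and
\[
\widehat\beta_i-\beta_i=\frac{\sum_rw_r(g_r-\beta_i)}{\sum_rw_r}.
\]
By Gaussian integration by parts, the terms in the numerator are centered. Their
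second moment is at most $K+\varepsilon^{-2}$. By Chebyshev's inequality, the
denominator is below $Ru/2$ with probability at most $4/(Ru)$. Hence
\[
\E\min\{1,|\widehat\beta_i-\beta_i|\}
\le\frac4{Ru}+\frac2u\sqrt{\frac{K+\varepsilon^{-2}}R}
\le\frac{120\sqrt{K+\varepsilon^{-2}}}{u_0\sqrt R}.
\]

Given the contexts and candidates, the SCMO and Euler transitions are Gaussian
with the same covariance $\mathbf Q/M$. Since $\tau\ge1/M$, the total variation
distance between the two transition kernels is at most
$\sum_i\E\min\{1,|\widehat\beta_i-\beta_i|\}$.

By \eqref{eq:value}, the choice $R=\lceil\exp(CNK\log(1/\eta))\rceil$, with $C$
large, makes this distance at most $1/(20M)$. Couple the chains step by step. The
probability that they first separate from a state with $u\ge u_0/20$ is then at
most $1/20$.

Combining this with Step~3 and \eqref{eq:good}, with probability at least $4/5$
the SCMO cloud equals $\mathbf X_1$ and has objective value at most
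$20v/N\le C\eta$. Finally, $\log(MNR)\le C\eta^{-1}K_\eta\log(1/\eta)$. \qed

\end{document}
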